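# Instance Dependent Estimation of Rare Events and Expectations using Interval Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler is often run to compute a quantity that total variation distance does not control, such as the relative size of a failure probability or a heavy-tailed mean. Interval conditioning is known to estimate the mass of one point quickly. We ask what it can do for an arbitrary event or statistic.

We determine the minimax error, up to universal constants, for every target distribution on the integers, every integrable statistic, every query budget and every failure probability at most $1/4$. The sampler is assumed to be within a constant factor of the target. We show that without such a reference, interval conditioning can be no better than plain sampling. For targets of bounded tilt, *every* event of probability $p\le 1/2$ costs $\Theta(\zeta^{-2}\log^2(1/p))$ queries at relative error $\zeta$, however scattered it is. For these targets, a mean can be estimated at the parametric rate exactly when the statistic lies in $L\log L$. For general targets, the cost of non-smoothness is a new explicit parameter, the *trap*.

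## 1 Introduction

Much of the risk in using a sampler lies in its rare outputs. A program can be very close to its specification in total variation distance and still misstate a probability of ruin by a third. It is therefore useful to measure a given event or statistic of a sampler directly. With independent samples, an event of probability $p$ costs about $1/(p\zeta^2)$ draws at relative error $\zeta$.

Conditional sampling (Chakraborty et al. 2016; Canonne, Ron, and Servedio 2015) removes many barriers of this kind. In its interval version, equivalence of distributions on $[n]$ can be tested with $\widetilde O(\log n/\varepsilon^2)$ queries (Adar, Fischer, and Levi 2024). Adar (2025) estimates the mass of a typical point with $O(\zeta^{-2}\log^2 n)$ queries, and proves a matching lower bound for the weaker prefix oracle. Bhattacharyya et al. (2025) gave instance dependent bounds, which also apply on infinite domains. Their testers rest on an estimator $\mathsf{Est}$ of $P(x)$, adapted from the Tootsie Pop Algorithm, or TPA (Huber and Schott 2010). It uses $\widetilde O(\zeta^{-2}\,\mathsf{tilt}_P(x)\log^2(1/P(x)))$ queries, where the tilt measures non-smoothness.

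The Monte Carlo literature treats events and means by splitting (Kahn and Harris 1951; Dean and Dupuis 2009) and nested sampling (Skilling 2006). Idealized splitting costs order $\zeta^{-2}\log^2(1/p)$ samples (Bréhier, Lelièvre, and Rousset 2015). Idealized nested sampling can achieve finite variance whenever a moment of order greater than one exists (Walter 2017). These two results assume a continuous law and exact conditioning on the *level sets* of the statistic. A different line of work samples on a tree with the help of constant-factor estimates (Sinclair and Jerrum 1989). In that oracle model, the optimal cost is nearly quadratic in the depth of the tree (Golowich, Moitra, and Rohatgi 2026).

None of this gives the cost of a general event $S$ under interval conditioning. The event may consist of infinitely many intervals, so we cannot condition on it. Estimating its points separately pays for $\log(1/P(x))$, which can be arbitrarily larger than $\log(1/P(S))$. This leads to three questions. *How accurately can interval conditioning estimate a given statistic? Does the shape of an event matter? Which kind of non-smoothness has to be paid for?*

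One formula answers all three. It depends on how rare the large values of the statistic are, and on how deeply they are enclosed by heavier points on *both* sides. It involves neither the domain size nor the number of intervals in the event. The lower bound holds for each instance separately, against all adaptive algorithms.

**Organization.** Section 2 gives definitions and Section 3 states the results. Section 4 builds a tree of intervals, Section 5 describes the algorithms, and Section 6 presents the tools for the lower bounds. All proofs are in the supplementary material.

## 2 Preliminaries

Logarithms are natural. Constants in $O,\Omega,\Theta$ are universal unless stated otherwise. Throughout, $0<\delta\le1/4$.

Let $Q$ be a distribution on $\mathbb Z$ with support $\mathcal X$, and write $Q_{|S}$ for $Q$ conditioned on $S$. An *interval* of $\mathcal X$ is a nonempty, possibly unbounded, set of consecutive points of $\mathcal X$.

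**Definition 1 ($\ell_\infty$ and tilt; Bhattacharyya et al. 2025).** We write $\ell_\infty(P,Q)\le\varepsilon$ if $|P(x)-Q(x)|\le\varepsilon Q(x)$ for all $x$. For $x\in\mathcal X$,
$$\mathsf{tilt}_Q(x)=\max\Big\{\sup_{y<x}\frac{Q(y)}{Q([y+1,x])},\ \sup_{y>x}\frac{Q(y)}{Q([x,y-1])}\Big\}.$$

We put $\mathcal B(Q)=\{P:\ell_\infty(P,Q)\le1/2\}$.

**Definition 2 (Wells and trap).** The *walls* of an interval $J\subsetneq\mathcal X$ are the one or two points of $\mathcal X\setminus J$ adjacent to it. Let $w(J)$ be the mass of its lightest wall. We call $J$ a *well* if $w(J)\ge4Q(J)$, and define
$$\mathsf{trap}_Q(x)=\sum_{\text{wells }J\ni x}\sqrt{w(J)/Q(J)}.$$

**Access to Distributions.** The target $Q$ is known. The oracle $\mathsf{ICOND}$ takes an interval $I\subseteq\mathbb Z$, possibly unbounded, and returns a fresh sample from $P_{|I}$. If $P(I)=0$, it returns $\bot$. Our algorithms never make such a query. We count only queries.

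### 2.1 Bounded Mean Oscillation

For $h:\mathcal X\to\mathbb R$, let
$$\|h\|_Q=\sup_{\text{intervals }I}\sqrt{\operatorname{Var}_{Q_{|I}}(h)}.$$
This is a seminorm of bounded mean oscillation (BMO). It controls how much one query can reveal about a perturbation of $Q$ in the direction $h$. Composing $h$ with a 1-Lipschitz function does not increase it.

## 3 Our Contributions

Let $f$ be a known function with $\mathbb E_Q|f|<\infty$. Let $\mathrm{err}_{m,\delta}(Q,f)$ be the infimum of the $\varepsilon$ for which some algorithm, using at most $m$ queries, estimates $\mathbb E_Pf$ within $\varepsilon$ with probability at least $1-\delta$ for every $P\in\mathcal B(Q)$. Adding a constant to $f$ does not change this quantity. Define
$$p_f(x)=Q\big(\{y:|f(y)|\ge|f(x)|\}\big),\qquad D_f(x)=\log\frac e{p_f(x)}+\mathsf{trap}_Q(x).$$

**Theorem 1.** Let $Q$ be any distribution on $\mathbb Z$, and let $f$ be $Q$-integrable with median $0$ under $Q$. For every $m\ge1$,
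$$\mathrm{err}_{m,\delta}(Q,f)=\Theta(\Delta),\qquad \Delta=\mathop{\mathbb E}_{x\sim Q}\left[|f(x)|\cdot\min\Big\{1,\ D_f(x)\sqrt{\tfrac{\log(1/\delta)}m}\Big\}\right].$$

The reference $Q$ cannot be dropped, even for distributions of tilt at most one.

**Proposition 2.** For all $p,\zeta\in(0,1/8]$ there are $n$ and $S\subseteq[2n]$ with the following property. Suppose an $m$-query algorithm estimates $P(S)$ within $\zeta p$, with probability at least $3/4$, whenever $P$ is uniform on a subset of $[2n]$ and $P(S)\in[p/2,2p]$. Then $m=\Omega(1/(p\zeta^2))$.

For a single point no reference is needed, and one algorithm is optimal on every input.

**Theorem 3.** Let $0<\zeta\le1/8$. Given only $x,\zeta,\delta$, the algorithm $\mathsf{MassEst}$ returns a value in $(1\pm\zeta)P(x)$ with probability at least $1-\delta$, for every $P$ with $P(x)>0$. Its expected number of queries is
$$O\left(\Big(\log\frac e{P(x)}+\mathsf{trap}_P(x)\Big)^2\,\frac{\log(1/\delta)}{\zeta^2}\right).$$
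Every algorithm with this guarantee uses at least this many expected queries, up to a constant, on *each* $P$ with $0<P(x)\le1/2$.

This settles the role of tilt in the task solved by $\mathsf{Est}$. Fix $\zeta$ and $\delta$, and suppose $\mathsf{tilt}_P(x)=\tau\ge5$. By Lemma 11 below, the cost is $O(\tau\log^2(1/P(x))/\log^2\tau)$. The geometric law $P(x)\propto\tau^{-x}$ on $x\ge0$ attains this bound, since its trap is $x\sqrt{\tau-1}$.

On other inputs, tilt overstates the cost badly. Put mass $1/2$ on $n$ and spread the rest uniformly over $[n-1]$. The point $n-1$ has tilt $n-1$, but there are no wells, so its cost is $\Theta(\log^2n)$.

**Technical Novelty.** The two halves of Theorem 1 are a statistical form of the duality between the Hardy space $H^1$ and BMO. The upper bound is a splitting scheme guided by a maximal function. Its analysis follows the pattern of martingale proofs of that duality (Garsia 1973) and uses the link between maximal functions and $L\log L$ (Stein 1969). The lower bound perturbs $Q$ by the logarithm of a maximal function. This way of producing BMO functions is due to Coifman and Rochberg (1980), and we use the iteration of Rubio de Francia (1984).

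Atoms create an additional cost that these classical tools do not capture. We identify it by proving two facts about wells: a greedy tree has large mass ratios only at wells, and the trap has bounded mean oscillation under every distribution.

**Notable Features of Our Algorithms.** For a set $S$ with $p=Q(S)>0$, let
$$\Lambda(S)=\log(e/p)+\mathbb E_{x\sim Q_{|S}}\,\mathsf{trap}_Q(x).$$

*Events of arbitrary shape.* Under bounded tilt, the cost of an event depends only on its probability, up to a constant factor.

**Corollary 4.** Let $0<p=Q(S)\le1/2$, and let $\zeta$ be below a universal constant. Estimating $P(S)$ to relative error $\zeta$ over $\mathcal B(Q)$ takes $O(\Lambda(S)^2\zeta^{-2}\log\frac1\delta)$ queries. It requires $\Omega(\log^2(1/p)\,\zeta^{-2}\log\frac1\delta)$ queries for every $Q$ and $S$. If $\mathsf{tilt}_Q\le\tau$ on $S$, the two bounds agree up to a factor $O(1+\tau)$.

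*Heavy tails.* We obtain an exact condition for the parametric rate.

**Corollary 5.** Fix $\delta$, $Q$ and $f$. Then $\sup_m\sqrt m\,\mathrm{err}_{m,\delta}(Q,f)<\infty$ if and only if
$$\mathbb E_Q\big[|f|\log^+|f|\big]+\mathbb E_Q\big[|f|\,\mathsf{trap}_Q\big]<\infty.$$
If $Q$ has bounded tilt, the second term can be omitted.

For example, take $f(x)=x$ and the Zipf target $Q(x)\propto x^{-\alpha}$ with $2<\alpha\le3$. The error has order $m^{-1/2}$, although the variance is infinite.

*Conditioning and testing.* Intervals can simulate conditioning on any set. They also give a tester whose soundness needs no assumption on $P$.

**Theorem 6.** Let $Q(S)>0$.

- (a) For $P\in\mathcal B(Q)$ and $\gamma\in(0,1)$, one can sample within total variation distance $\gamma$ of $P_{|S}$ using $O(\Lambda(S)^2/\gamma)$ expected queries.
- (b) For $0\le\varepsilon<\eta\le1/2$, the tester $\mathsf{RareTest}$ makes $O(\Lambda(S)^2(\eta-\varepsilon)^{-2}\log\frac1\delta)$ queries. With probability at least $1-\delta$, it accepts if $\ell_\infty(P,Q)\le\varepsilon$, and rejects if $P(S)\le(1-\eta)Q(S)$.

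## 4 Building an Interval Tree from $Q$

Fix a finite nonempty set $A\subseteq\mathcal X$. Partition $\mathcal X$ into finitely many singletons and at most two tails. Choose each tail to avoid $A$ and to have mass at most $\min_{x\in A}Q(x)$. In the manner of Huffman coding, repeatedly merge the two *adjacent* blocks of least total mass.

The result is a binary tree of intervals with root $\mathcal X$. Integers outside $\mathcal X$ are attached to neighbouring leaves, so that the leaves partition $\mathbb Z$ into intervals. Write $\widehat J$ for the parent of $J$, and put $\rho(J)=Q(\widehat J)/Q(J)$. Call $J$ *steep* if it meets $A$ and $\rho(J)>8$.

**Lemma 7 (Correctness of the tree).** Every steep node $J$ is a well and satisfies $\rho(J)\le2w(J)/Q(J)$.

## 5 Our Algorithms

We first describe the subroutine $\mathsf{Split}$, then the estimator and tester built on it, and finally $\mathsf{MassEst}$.

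### 5.1 The Splitting Subroutine: $\mathsf{Split}$

Let $0\le a\le|f|$ be a function with finite nonempty support $A\subseteq\mathcal X$, and build the tree for $A$. For a node $I$, put $q(I)=\mathbb E_{Q_{|I}}a$ and
$$u(I)=\max_{\text{nodes }I'\supseteq I}q(I')+\sum_{J\text{ steep},\ \widehat J\supseteq I}\frac{q(J)}{\sqrt{\rho(J)}}.$$
The *rate* $r(I)$ is the least number $2^i$, $i\in\mathbb Z$, that is at least $u(I)$. Rates never decrease down the tree, so $r(J)/r(\widehat J)$ is a positive integer. Put
$$r_0=r(\mathcal X),\qquad M(x)=\max_{\text{nodes }I\ni x}q(I),\qquad\Gamma=\mathbb E_QM+\mathbb E_Q[a\cdot\mathsf{trap}_Q].$$

> **Algorithm 1: $\mathsf{Split}(a,t)$**
> 1. Set $\lambda=tr_0/(5\Gamma)$. Draw a $\mathrm{Poisson}(\lambda)$ number of samples $y_i\sim P$.
> 2. Return the measure $\nu=\lambda^{-1}\sum_i\mathsf{Visit}(\mathcal X,y_i)$.
>
> **$\mathsf{Visit}(I,y)$**
> 1. If $I$ is a leaf, return the unit mass at $y$.
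> 2. Let $J$ be the child containing $y$, and set $b=r(J)/r(I)$.
> 3. Set $y_1=y$ and draw $y_2,\dots,y_b$ from $\mathsf{ICOND}(J)$.
> 4. Return $b^{-1}\sum_{i\le b}\mathsf{Visit}(J,y_i)$.

A sample descends for free until the rate increases. This is why the depth of the tree does not enter the cost.

**Lemma 8 (Correctness of $\mathsf{Split}$).** For every $P$ and $t>0$, we have $\mathbb E\nu=P$. If $P\in\mathcal B(Q)$, the expected number of queries is at most $t$, and every $g$ with $|g|\le a$ satisfies
$$\operatorname{Var}\Big(\int g\,d\nu\Big)\le\frac{650}t\big(\mathbb E_Q[aD_f]+\mathbb E_Q|f|\big)^2.$$

### 5.2 Our Expectation Estimator: $\mathsf{MeanEst}$

Put $s=m/\log(1/\delta)$. The estimator discards the points that are too expensive for this budget.

> **Algorithm 2: $\mathsf{MeanEst}(f,m,\delta)$**
> 1. Choose a finite $A\subseteq\{x\in\mathcal X:f(x)\ne0,\ D_f(x)\le\sqrt s\}$ such that $g=f1_A$ has $\mathbb E_Q|f-g|\le2\Delta$. If $A=\emptyset$, return $0$.
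> 2. Set $k=\lceil8\log(1/\delta)\rceil$. Run $\mathsf{Split}(|g|,m/(8k))$ independently $k$ times, recording $\int g\,d\nu$ each time. Abort any run that is about to exceed $m/k$ queries, and record $0$ for it.
> 3. Return the median of the recorded values.

### 5.3 The Rare Event Tester: $\mathsf{RareTest}$

Put $p=Q(S)$ and $\gamma=\eta-\varepsilon$. Choose a finite $A\subseteq S\cap\mathcal X$ with $Q(A)\ge(1-\gamma/4)p$. Let $t=2600\Lambda(S)^2$ and $k=\lceil C/\gamma^2\rceil$, where $C$ is a large constant.

A *trial* runs $\mathsf{Split}(1_A,t)$ independently $k$ times and sets $X_i=\nu_i(A)/p-1+\eta$. It rejects early if it is about to exceed $8kt$ queries. Otherwise it accepts exactly when $\prod_i(1+\gamma X_i/16)\ge8$. The tester returns the majority verdict of $O(\log(1/\delta))$ trials. The product is a betting statistic, as in Waudby-Smith and Ramdas (2024).

### 5.4 Probability Mass Estimator: $\mathsf{MassEst}$

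One discrete run of TPA selects a chain of intervals. This chain is the search path of $x$ in a weighted treap (Seidel and Aragon 1996). We then estimate its mass ratios using the exponential waiting times of Huber (2017).

> **Algorithm 3: one copy of $\mathsf{MassEst}(x,\zeta)$**
> 1. Set $I_0=\mathbb Z$. For $j=1,2,\dots$, draw $y$ from $\mathsf{ICOND}(I_{j-1})$. If $y=x$, set $I_j=\{x\}$ and $k=j$, and go to Step 2. Otherwise let $I_j$ be the component of $I_{j-1}\setminus\{y\}$ containing $x$.
> 2. Define $\mathsf{Hit}(j)$ as follows. Query $I_{j-1}$ until a sample lands in $I_j$, and return a sum of independent $\mathrm{Exp}(1)$ variables, one per query.
> 3. Set $H_j=\mathsf{Hit}(j)$ for $j\le k$. Then set $n_j=\big\lceil200\,\zeta^{-2}H_j^{-1/2}\sum_iH_i^{1/2}\big\rceil$.
> 4. Let $X_j$ be the average of $n_j$ fresh calls to $\mathsf{Hit}(j)$. Return $1/\prod_jX_j$.

The full algorithm runs $K=2\lceil6\log(1/\delta)\rceil$ copies in rounds, giving each unfinished copy one query per round. It returns the median of the first $K/2$ outputs.

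**Lemma 9 (Length of the chain).** Let $\rho_j=P(I_{j-1})/P(I_j)$ and $L=\sum_{j\le k}\sqrt{\rho_j}$. Then $\mathbb EL=O(\log(e/P(x))+\mathsf{trap}_P(x))$.

## 6 Lower Bounds

A perturbation with small oscillation is hard to detect.

**Lemma 10.** Let $0\le h\le1$, $b>0$ and $P'\propto(1+bh)P$. An algorithm that distinguishes $P$ from $P'$, with error probability at most $\delta$ on each, makes at least $\log(1/\delta)/(3b^2\|h\|_P^2)$ expected queries on $P$.

The next two lemmas supply such perturbations.

**Lemma 11 (Properties of the trap).** Let $N(x)$ be the number of wells containing $x$.

- (a) $\|\mathsf{trap}_Q\|_Q\le5$ and $\mathbb E_Q\mathsf{trap}_Q\le5$.
- (b) $Q(N\ge j)\le2^{-j}$ for all integers $j\ge1$, and $\mathsf{trap}_Q\le N\sqrt{\mathsf{tilt}_Q}$.
- (c) If $\mathsf{tilt}_Q(x)\le\tau$ and $\tau\ge4$, then $\mathsf{trap}_Q(x)=O\big(\sqrt\tau\log(1/Q(x))/\log\tau\big)$.

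**Lemma 12 (Majorant).** For all $Q$ and $f$ there is $G\ge D_f$ with $\mathbb E_QG\le17$ and $\|G\|_Q\le17$.

## 7 Conclusion

Near any known target, the error of interval conditioning for any statistic is determined by rarity and trap. The same two quantities give the instance-optimal cost of estimating a point mass.

**Limitations of our work.** Our constants are not optimized, and we report no experiments. Building the tree explicitly may take much more time than making the queries. The tester detects only a deficit of probability. Our lower bounds concern estimation, so they do not address the question of Bhattacharyya et al. (2025) about tilt in total variation testing.

# Supplementary Material

**Organization.** Appendix A proves the lemmas on oscillation. Appendix B analyzes the subroutines. Appendix C proves Theorem 1, and Appendix D proves the remaining results.

## A Extended Preliminaries

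**Proof of Lemma 10.** Fix an interval $I$, and let $\bar h=\mathbb E_{P_{|I}}h$. Then
$$\mathrm{KL}(P_{|I}\|P'_{|I})\le\chi^2(P_{|I}\|P'_{|I})=\mathbb E_{P_{|I}}\frac{b^2(h-\bar h)^2}{(1+bh)(1+b\bar h)}\le b^2\|h\|_P^2.$$
By the chain rule, the divergence between the two transcripts is at most $b^2\|h\|_P^2$ times the expected number of queries on $P$. By data processing, it is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta$. ∎

**Proof of Lemma 11.** Any two wells are nested or disjoint. Otherwise each would contain a wall of the other, so each would have at least four times the mass of the other.

If $J\subsetneq J'$ are wells, then $J'$ contains a wall of $J$, so $Q(J')\ge w(J)\ge4Q(J)$. The wells containing $x$ therefore form a finite chain, and
$$\prod_{\text{wells }J\ni x}\frac{w(J)}{Q(J)}\le\frac1{Q(x)}.\tag{1}$$

(a) Fix an interval $I$. The wells containing $I$ add a constant $c$ to the trap on $I$. Every other well that meets $I$ has a wall in $I$. Let $\mathcal W_1$ be the maximal such wells, $\mathcal W_2$ the maximal remaining ones, and so on. Put $\omega_j=\sum_{J\in\mathcal W_j}w(J)$.

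The members of $\mathcal W_j$ are disjoint, and a point is a wall of at most two disjoint intervals. Hence $\omega_1\le2Q(I)$. Each member of $\mathcal W_{j+1}$ has a wall inside a member of $\mathcal W_j$, so
$$\omega_{j+1}\le2\sum_{J\in\mathcal W_j}Q(J)\le\omega_j/2.$$
The contribution of $\mathcal W_j$ to the trap has squared $L^2(Q)$ norm exactly $\omega_j$. Therefore
$$\|\mathsf{trap}_Q-c\|_{L^2(Q_{|I})}\le\sum_j\sqrt{\omega_j/Q(I)}\le\frac{\sqrt2}{1-2^{-1/2}}<5.$$
For $I=\mathcal X$ we have $c=0$, which gives the bound on the mean.

(b) With $I=\mathcal X$, the set $\{N\ge j\}$ is the union of $\mathcal W_j$. Its mass is at most $\omega_j/4\le2^{-j}$. A well $J\ni x$ contains all support points from $x$ up to, but excluding, each of its walls. Thus $w(J)/Q(J)\le\mathsf{tilt}_Q(x)$.

(c) For $4\le z\le\tau$ we have $\sqrt z=O(\sqrt\tau\log z/\log\tau)$. Apply this to each ratio $w(J)/Q(J)$ and use (1). ∎

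**Proof of Lemma 12.** For $\varphi\ge0$, let $\mathcal M\varphi(x)=\sup_{I\ni x}\mathbb E_{Q_{|I}}\varphi$, with the supremum over all intervals. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $Q(\mathcal M\varphi>z)\le2\mathbb E_Q\varphi/z$.

Applying this to $\varphi1_{\varphi>z/2}$ at level $z/2$ gives
$$Q(\mathcal M\varphi>z)\le(4/z)\,\mathbb E_Q[\varphi1_{\varphi>z/2}].$$
Integrating against $2z\,dz$ yields $\|\mathcal M\varphi\|_2\le4\|\varphi\|_2$ in $L^2(Q)$.

Take $\varphi=p_f^{-1/4}\ge1$. Since $Q(p_f\le z)\le z$, we have $\|\varphi\|_2^2\le2$. Put $v=\sum_{j\ge0}8^{-j}\mathcal M^j\varphi$. Then
$$v\ge\varphi,\qquad\|v\|_2\le2\sqrt2,\qquad\mathcal Mv\le8v.$$
The last inequality says that $\mathbb E_{Q_{|I}}v\le8\inf_Iv$ for every $I$. As $\log^2z\le z$ for $z\ge1$,
$$\operatorname{Var}_{Q_{|I}}(\log v)\le\mathbb E_{Q_{|I}}\log^2\big(v/\textstyle\inf_Iv\big)\le8.$$

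Set $G=1+4\log v+\mathsf{trap}_Q$, so that $G\ge D_f$. Lemma 11(a) gives $\|G\|_Q\le4\sqrt8+5<17$. With Jensen's inequality it also gives $\mathbb E_QG\le6+4\log(2\sqrt2)<17$. ∎

## B Correctness Proofs of Subroutines

### B.1 Correctness of the Tree

**Proof of Lemma 7.** We show that every non-root node $J$ meeting $A$ satisfies
$$Q(\widehat J)\le4Q(J)+w(J).\tag{2}$$
If $\rho(J)>8$, this forces $w(J)>4Q(J)$, and both claims follow.

By symmetry, suppose the lightest wall $y$ of $J$ is on the right. The initial block $B_0\ni y$ is a singleton or a tail. Since $J$ meets $A$, we have $Q(B_0)\le\max\{w(J),Q(J)\}$.

Before $\widehat J$ is formed, the block containing $y$ can grow only to the right. Write its successive states as $B_i=B_{i-1}\cup K_i$ for $1\le i\le\ell$. When $B_{i-1}$ merged with $K_i$, its left neighbour was a subset of $J$. The greedy rule therefore gives $Q(K_i)\le Q(J)$.

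If $\ell\le1$, then $Q(B_\ell)\le w(J)+2Q(J)$.

If $\ell\ge2$, consider the merge of $B_{\ell-2}$ with $K_{\ell-1}$. At that time the right neighbour of $K_{\ell-1}$ was a subset of $K_\ell$. Hence $Q(B_{\ell-2})\le Q(K_\ell)\le Q(J)$, and so $Q(B_\ell)\le3Q(J)$.

The pair $(J,B_\ell)$ was available when $\widehat J$ was formed. Thus $Q(\widehat J)\le Q(J)+Q(B_\ell)$, which proves (2). ∎

### B.2 Correctness of $\mathsf{Split}$

**Proof of Lemma 8.** *Mean.* Suppose $\mathsf{Visit}(I,y)$ is called with $y\sim P_{|I}$. Given the child $J$, the points $y_1,\dots,y_b$ are independent with law $P_{|J}$. By induction from the leaves, the returned measure has mean $P_{|I}$. Hence $\mathbb E\nu=P$.

*Queries.* Assume from now on that $P\in\mathcal B(Q)$. Put
$$W=\sum_{J\text{ steep}}Q(J)q(J)\sqrt{\rho(J)},\qquad R=\sum_{J\text{ leaf}}Q(J)r(J).$$
Lemma 7 gives $W\le\sqrt2\,\mathbb E_Q[a\cdot\mathsf{trap}_Q]$. Averaging the definition of $u$ over the leaves gives $R\le2(\mathbb E_QM+W)\le3\Gamma$.

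One initial sample causes $P(J)r(J)/r_0$ expected visits to $J$, by induction from the root. Each queried point ends in exactly one leaf visit. The expected number of queries is therefore at most $\frac32\lambda R/r_0\le t$.

*Variance.* Let $Z_I$ be the integral of $g$ against $\mathsf{Visit}(I,y)$ for $y\sim P_{|I}$, and let $\mu(I)=\mathbb EZ_I$. Given the child $J$, the second moment of $Z_I$ is $b^{-1}\mathbb EZ_J^2+(1-b^{-1})\mu(J)^2$. Thus
$$\frac{P(I)}{r(I)}\mathbb EZ_I^2=\sum_{J:\widehat J=I}\left[\frac{P(J)}{r(J)}\mathbb EZ_J^2+P(J)\mu(J)^2\Big(\frac1{r(I)}-\frac1{r(J)}\Big)\right].$$
The function $g$ is constant on the support points of each leaf. Unrolling the recursion gives
$$\frac{\mathbb EZ_{\mathcal X}^2}{r_0}=\sum_{J\ne\mathcal X}P(J)\mu(J)^2\Big(\frac1{r(\widehat J)}-\frac1{r(J)}\Big)+\sum_{J\text{ leaf}}\frac{P(J)\mu(J)^2}{r(J)}.\tag{3}$$
All terms are nonnegative, and
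$$P(J)\mu(J)^2=\frac{(\mathbb E_P[g1_J])^2}{P(J)}\le\tfrac92\,Q(J)q(J)^2.$$
We bound (3) with $Q(J)q(J)^2$ in place of $P(J)\mu(J)^2$. Nodes that miss $A$ contribute nothing. The other terms are of three kinds.

- If $J$ is not steep, then $q(J)\le8q(\widehat J)\le8r(\widehat J)$ and $q(J)\le r(J)$. Its term in the first sum is at most $8Q(J)(r(J)-r(\widehat J))$. Summed over all non-root nodes, these bounds telescope to $8(R-r_0)$.
- If $J$ is steep, then $r(\widehat J)\ge q(J)/\sqrt{\rho(J)}$. These terms of the first sum total at most $W$.
- The second sum is at most $R$, because $q\le r$.

Hence $\mathbb EZ_{\mathcal X}^2\le\frac92(9R+W)r_0\le130\,\Gamma r_0$. The compound Poisson formula gives
$$\operatorname{Var}\Big(\int g\,d\nu\Big)=\mathbb EZ_{\mathcal X}^2/\lambda\le650\,\Gamma^2/t.$$

*Bounding $\Gamma$.* Fix $z>0$, and let $\alpha=Q(a>z)$ and $\beta=Q(|f|>z)$, so $\alpha\le\beta$. Let $M_z(x)$ be the maximum of $Q_{|I}(a>z)$ over nodes $I\ni x$. If $\alpha=0$, then $M_z=0$. Otherwise, the maximal nodes on which this conditional probability exceeds $c$ are disjoint, so $Q(M_z>c)\le\min\{1,\alpha/c\}$. Integrating over $c\in(0,1)$,
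$$\mathbb E_QM_z\le\alpha\log\frac e\alpha\le\alpha\log\frac e\beta+\beta\le\mathbb E_Q\Big[1_{a>z}\log\frac e{p_f}\Big]+\beta.$$
The last step holds because $p_f(x)\le\beta$ whenever $|f(x)|>z$.

Finally, $M\le\int_0^\infty M_z\,dz$. Integrating in $z$ gives $\mathbb E_QM\le\mathbb E_Q[a\log(e/p_f)]+\mathbb E_Q|f|$. Therefore $\Gamma\le\mathbb E_Q[aD_f]+\mathbb E_Q|f|$. ∎

### B.3 Length of the Chain

**Proof of Lemma 9.** Walls and wells in this proof refer to $P$. Give each support point $y$ an independent exponential clock of rate $P(y)$. By memorylessness, Step 1 can be realized by always cutting at the next point to ring in the current interval. Until the process stops, that interval contains no point that has rung.

A point $y>x$ is a cut only if it rings first in $[x,y]$. This has probability
$$\frac{P(y)}{P([x,y])}\le\log\frac{P([x,y])}{P([x,y-1])}.$$
Summing on both sides of $x$ gives $\mathbb Ek\le1+2\log(1/P(x))$.

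Consider the scales $z=2^iP(x)\le1$ with $i\ge1$. Let $Y_z$ be the mass of the last interval of the chain whose mass is at least $z$. If $\rho_j\ge2$, some scale lies in $(P(I_j),2P(I_j)]$, and for this scale $\rho_j\le2Y_z/z$. Different steps get different scales. Hence
$$L\le\sqrt2\,k+\sum_z\sqrt{2Y_z/z}.\tag{4}$$

Let $J_z$ consist of the support points $y$ for which the closed interval between $x$ and $y$ has mass less than $z$. It is an interval containing $x$, and $P(J_z)\le2z$. If it is the whole support, then $Y_z/z\le2$.

Otherwise let $F$ be the closed interval between $x$ and the lightest wall of $J_z$. Then $z\le P(F)\le z+w(J_z)$. Let $\xi$ be the first ring time in $F$, which is exponential with rate $P(F)$. Just before time $\xi$, the current interval contains $F$. So $Y_z\le P(F)+U+V$, where $U$ and $V$ are the masses of the maximal unrung runs adjacent to $F$ on its two sides.

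The event $U>c$ requires a fixed set of mass greater than $c$, disjoint from $F$, to be unrung. Thus $\Pr(U>c\mid\xi)\le e^{-c\xi}$, and likewise for $V$. It follows that $\mathbb E[U+V\mid\xi]\le2/\xi$, and
$$\mathbb E\sqrt{Y_z}\le\sqrt{P(F)}+\mathbb E\sqrt{2/\xi}=(1+\sqrt{2\pi})\sqrt{P(F)}\le4\sqrt{z+w(J_z)}.$$

There are $O(\log(1/P(x)))$ scales. Each scale with $w(J_z)<8z$ contributes $O(1)$ to the expectation of (4). For any other scale, $J_z$ is a well containing $x$, and the contribution is $O(\sqrt{w(J_z)/z})$. The scales with $J_z=J$ are all at least $P(J)/2$, so their contributions sum to $O(\sqrt{w(J)/P(J)})$. Summing over wells completes the proof. ∎

## C Proof of Our Main Result: Theorem 1

Put $s=m/\log(1/\delta)$ and $\theta=\min\{1,s^{-1/2}\}$. Since $D_f\ge1$,
$$\Delta=\mathbb E_Q\big[|f|\min\{1,\theta D_f\}\big]\ge\theta\,\mathbb E_Q|f|.$$
We may assume $\Delta>0$, as otherwise $f$ vanishes on $\mathcal X$.

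### C.1 Analysis of $\mathsf{MeanEst}$

The set $A$ exists because $f$ is integrable and $\mathbb E_Q[|f|1_{D_f>\sqrt s}]\le\Delta$. For $P\in\mathcal B(Q)$ we have $|\mathbb E_Pf-\mathbb E_Pg|\le3\Delta$. This settles the case $A=\emptyset$.

If $A\ne\emptyset$, then $s\ge1$ and $\mathbb E_Q[|g|D_f]+\mathbb E_Q|f|\le2\sqrt s\,\Delta$. Also $m/(8k)=\Theta(s)$. By Lemma 8, a run carried to completion has mean $\mathbb E_Pg$ and variance $O(\Delta^2)$.

By Chebyshev's inequality, such a run is within $O(\Delta)$ of its mean with probability at least $7/8$. By Markov's inequality, it is aborted with probability at most $1/8$. Hoeffding's inequality now shows that the median has error $O(\Delta)$, except with probability at most $e^{-k/8}\le\delta$. The algorithm makes at most $m$ queries. ∎

### C.2 The Lower Bound

Suppose an $m$-query algorithm achieves error $\varepsilon$.

**Claim 13.** If $\frac56Q\le P\le\frac65Q$, $0\le h\le1$ and $\|h\|_Q\le17\theta$, then $|\operatorname{Cov}_P(f,h)|\le172\varepsilon$.

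*Proof.* Take $b=1/85$ and $P'\propto(1+bh)P$. Both $P$ and $P'$ lie in $\mathcal B(Q)$. Since $P_{|I}\le\frac{36}{25}Q_{|I}$, we have $\|h\|_P^2\le\frac{36}{25}\|h\|_Q^2$. Therefore
$$3b^2\|h\|_P^2\,m<\theta^2m\le\log(1/\delta).$$
By Lemma 10, the algorithm cannot distinguish $P$ from $P'$ with error probability $\delta$. Hence
$$2\varepsilon\ge|\mathbb E_{P'}f-\mathbb E_Pf|=\frac{b\,|\operatorname{Cov}_P(f,h)|}{1+b\,\mathbb E_Ph}\ge\frac{|\operatorname{Cov}_P(f,h)|}{86}.\qquad∎$$

Let $\sigma=\operatorname{sign}f$ on $\{f\ne0\}$. Because $0$ is a median, we can give $\sigma$ a constant value in $[-1,1]$ on $\{f=0\}$ so that $\mathbb E_Q\sigma=0$. Claim 13 with $P=Q$ and $h=\theta(1+\sigma)/2$ gives
$$\theta\,\mathbb E_Q|f|=O(\varepsilon).\tag{5}$$

Now take $G$ from Lemma 12, and put $h=\min\{1,\theta G\}$ and $P^\pm=(1\pm\sigma/6)Q$. Claim 13 applies to $h$ under both $P^+$ and $P^-$. Moreover $\mathbb E_{P^\pm}h=O(\theta)$, so (5) gives $|\mathbb E_{P^\pm}f\cdot\mathbb E_{P^\pm}h|=O(\varepsilon)$. It follows that $|\mathbb E_{P^\pm}[fh]|=O(\varepsilon)$. Since $G\ge D_f$,
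$$\Delta\le\mathbb E_Q[|f|h]=3\big(\mathbb E_{P^+}[fh]-\mathbb E_{P^-}[fh]\big)=O(\varepsilon).\qquad∎$$

## D Proofs of the Remaining Results

### D.1 Proof of Proposition 2

Let $S$ be the even numbers in $[2n]$. Draw independent bits $b_1,\dots,b_n$ with mean $\beta\in\{p,(1+4\zeta)p\}$, and let $P$ be uniform on $\{2i-1+b_i:i\in[n]\}$. For large $n$, we have $|P(S)-\beta|\le\zeta p/2$ with probability at least $0.99$. The algorithm therefore identifies $\beta$ with probability at least $0.74$.

A query can be answered by reading at most three bits. First read the bits of the at most two pairs $\{2i-1,2i\}$ cut by its endpoints. Then choose a uniform index among those whose point lies in the interval, if there is one, and read its bit. Each new bit contributes divergence $O(p\zeta^2)$ between the two values of $\beta$. Hence $m=\Omega(1/(p\zeta^2))$. ∎

### D.2 Proof of Theorem 3

Write $D=\log(e/P(x))+\mathsf{trap}_P(x)$.

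*Accuracy.* A geometric sum of standard exponentials is exponential. Given the chain, $\mathsf{Hit}(j)$ thus has law $\rho_j\mathrm{Exp}(1)$ and expected cost $\rho_j$.

Condition also on the $H_j$. By construction, $\sum_j1/n_j\le\zeta^2/200$. The variable $P(x)\prod_jX_j$ has mean $1$ and variance $\prod_j(1+1/n_j)-1\le\zeta^2/100$. It lies in $1\pm\zeta/2$ with probability at least $24/25$, and then the copy is correct.

The final median is wrong only if at least $K/4$ of the $K$ copies, run to completion, are wrong. By Hoeffding's inequality, this has probability at most $e^{-2(0.21)^2K}\le\delta$.

*Query complexity.* Let $T$ be the cost of one copy. Given the chain, $\mathbb E\sqrt{H_i/H_j}\le\frac\pi2\sqrt{\rho_i/\rho_j}$ for all $i,j$. So
$$\mathbb E[T\mid\text{chain}]\le k+2\sum_j\rho_j+100\pi\zeta^{-2}L^2=O(L^2/\zeta^2).$$
Jensen's inequality and Lemma 9 give $\mathbb E\sqrt T\le\sqrt B$ for some $B=O(D^2/\zeta^2)$. Thus $\Pr(T>zB)\le z^{-1/2}$.

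The number of rounds exceeds $zB$ only if at least $K/2$ copies cost more than $zB$. This has probability at most $2^Kz^{-K/4}=(16/z)^{K/4}$. Since $K\ge16$, the expected number of rounds is $O(B)$. The expected cost is therefore $O(KB)$.

*Lower bound.* Apply Lemma 12 with $Q=P$ and $f=1_{\{x\}}$, so that $G(x)\ge D$. If $D\ge34$, put $h=\min\{1,G/D\}$. Otherwise put $h=1_{\{x\}}$. In both cases
$$h(x)=1,\qquad\mathbb E_Ph\le1/2,\qquad\|h\|_P\le17/D.$$
For $P'\propto(1+8\zeta h)P$,
$$\frac{P'(x)}{P(x)}\ge\frac{1+8\zeta}{1+4\zeta}>\frac{1+\zeta}{1-\zeta}.$$
A correct algorithm therefore distinguishes $P$ from $P'$. Lemma 10 gives $\Omega(D^2\zeta^{-2}\log(1/\delta))$ expected queries on $P$. ∎

### D.3 Proofs of Corollaries 4 and 5

For Corollary 4, take $f=1_S$ and $s=m/\log(1/\delta)$. Then $0$ is a median of $f$, and $p_f=p$ on $S$. Hence
$$p\min\{1,\log(e/p)/\sqrt s\}\le\Delta\le p\,\Lambda(S)/\sqrt s.$$
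Theorem 1 gives both query bounds. If $\mathsf{tilt}_Q\le\tau$ on $S$, Lemma 11(b) gives
$$\mathbb E_{Q_{|S}}\mathsf{trap}_Q\le\sqrt\tau\sum_{j\ge1}\min\{1,2^{-j}/p\}=O\big(\sqrt\tau\log(1/p)\big).$$

For Corollary 5, both conditions are unchanged by adding a constant to $f$, since the trap is integrable. So assume that $f$ has median $0$. By monotone convergence, $\sqrt s\,\Delta$ increases to $\mathbb E_Q[|f|D_f]$.

It remains to compare $|f|\log(1/p_f)$ with $|f|\log^+|f|$. Markov's inequality gives $p_f\le\mathbb E_Q|f|/|f|$, so integrability of the first implies that of the second. For the converse, apply Young's inequality $yz\le y\log^+y+e^z$ with $y=|f|$ and $z=\frac12\log(1/p_f)$, and recall that $\mathbb E_Qp_f^{-1/2}\le2$.

Under bounded tilt, the same inequality with $z=N/2$ controls $\mathbb E_Q[|f|\,\mathsf{trap}_Q]$. Indeed, $\mathbb E_Qe^{N/2}<\infty$ by Lemma 11(b). ∎

### D.4 Proof of Theorem 6

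Write $p=Q(S)$ and $\Lambda=\Lambda(S)$. Let $A\subseteq S\cap\mathcal X$ be finite and $P\in\mathcal B(Q)$. By Lemma 8 with $f=1_S$, the output of $\mathsf{Split}(1_A,t)$ satisfies
$$\operatorname{Var}\nu(B)\le2600\,p^2\Lambda^2/t\qquad\text{for all }B\subseteq A.\tag{6}$$

*Simulation.* Choose $A$ with $Q(A)\ge(1-\gamma/6)p$. Then $P(A)\ge p/3$, and $P_{|A}$ is within distance $\gamma/2$ of $P_{|S}$. Choose $t=O(\Lambda^2/\gamma)$ so that each $Y_B=\nu(B)/P(A)$ has variance at most $v=\gamma/4$. Output a point of $A$ with probability proportional to $\nu$, or a fixed point of $A$ if $\nu(A)=0$.

We use the usual bias bound for self-normalized sampling. Let $\phi$ be the probability, given $\nu$, that the output lies in $B$. Then $\phi Y_A=Y_B$, so $|\phi-Y_B|\le|1-Y_A|$ and $\|\phi-P_{|A}(B)\|_2\le2\sqrt v$. Since $\mathbb EY_A=1$ and $\mathbb EY_B=P_{|A}(B)$, the Cauchy–Schwarz inequality gives
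$$|\mathbb E\phi-P_{|A}(B)|=\big|\mathbb E[(\phi-P_{|A}(B))(1-Y_A)]\big|\le2v=\gamma/2.$$
This proves (a).

*Completeness of $\mathsf{RareTest}$.* Suppose $\ell_\infty(P,Q)\le\varepsilon$, and now write $\gamma=\eta-\varepsilon$. We have $X_i\ge-1$ and $3\gamma/4\le\mathbb EX_i\le1$. By (6), $\mathbb EX_i^2\le2$.

For $z\ge-1/2$, we have $\log(1+z)\ge z-z^2$ and $|\log(1+z)|\le2|z|$. Thus $\log(1+\gamma X_i/16)$ has mean at least $\gamma^2/32$ and variance at most $\gamma^2$. For large $C$, Chebyshev's inequality shows that the product is at least $8$ with probability at least $7/8$. Early rejection has probability at most $1/8$. So a trial accepts with probability at least $3/4$.

*Soundness of $\mathsf{RareTest}$.* Let $P$ be any distribution with $P(S)\le(1-\eta)p$. Since $\mathbb E\nu=P$ holds for every $P$, we have $\mathbb EX_i\le0$. The factors are positive and independent, so their product has mean at most $1$. By Markov's inequality, a trial accepts with probability at most $1/8$.

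*Query complexity of $\mathsf{RareTest}$.* Each trial makes at most $8kt=O(\Lambda^2/\gamma^2)$ queries. Taking the majority of $O(\log(1/\delta))$ trials proves (b). ∎
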